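# The Marginal Cost of Covering a Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-cover time $t_{\rm cov}^{(k)}$ is the expected time a Markov chain takes to visit every state $k$ times. Chan, Ding and Li proved that it is $\Theta(t_{\rm cov}+k/\pi_*)$ for reversible chains, and asked what a second cover of the torus costs. We determine the order of every increment $t_{\rm cov}^{(k+1)}-t_{\rm cov}^{(k)}$ for simple random walk on the torus with $n$ sites, in each fixed dimension $d\ge2$. Uniformly in $k$, it is $\Theta(n+n\ln n/\sqrt k)$ for $d=2$ and $\Theta(n\ln(2+(\ln n)/k))$ for $d\ge3$.

Thus a second cover of the two-dimensional torus costs $\Theta(n\ln n)$, and any general upper bound on $t_{\rm cov}^{(k)}-t_{\rm cov}$ must allow a term of order $\sqrt{k\,t_{\rm cov}/\pi_*}$. Our lower bounds come from an inequality that holds for all finite irreducible chains.

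**Keywords:** Markov chains, $k$-cover time, lower bounds

## 1. Introduction

Covering a state space several times is a classical topic (see, e.g., Newman and Shepp (1960); Winkler and Zuckerman (1996); Ding et al. (2012)). A collector of $n$ coupons needs about $n\ln n$ draws for the first complete set, but only about $n\ln\ln n$ more for the second.

Consider an irreducible chain on $n$ states with stationary distribution $\pi$, and let $\pi_*=\min_v\pi_v$. Let $\tau_k$ be the first time every state has been visited $k$ times. The *$k$-cover time* $t_{\rm cov}^{(k)}$ is the maximum of $\mathbb E\tau_k$ over starting states, and $t_{\rm cov}=t_{\rm cov}^{(1)}$. Chan et al. (2021) used it to bound the sample complexity of learning and testing Markov chains, and proved $t_{\rm cov}^{(k)}=\Theta(t_{\rm cov}+k/\pi_*)$ in the reversible case.

That estimate does not determine the *marginal cost*
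$$\Delta_k\triangleq\mathbb E[\tau_{k+1}-\tau_k],$$
which is the price of one more sample from every row of the transition matrix. Chan et al. suggested that it is $\Theta(1/\pi_*)$ for large $k$, and asked for $\Delta_1$ on the cycle, the path and the torus. The closest earlier results are the following.

- **Marginal costs**: Holmes and Peres (2026) use the exchangeability of excursions to bound from above the cost of requiring one more visit to a single state. Our Lemma 6 adapts their argument. They also report that Q. Ding (2026, Chapter 3) bounds the cost of a second cover. We know that chapter only through their description, so it may overlap with our case $k=1$.

- **The first cover in two dimensions**: Dembo et al. (2004) found the leading term of the cover time, and Abe (2021) found the second. Zhou (2026) proved a limit law, with fluctuations of order $n\ln n$. For wired planar domains, Louidor and Saglietti (2024) proved tightness and described the clusters of sites with bounded local time. The increments we estimate are smaller than these fluctuations when $k$ is large.

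- **Minimal local times**: Abe (2015) found the leading order of the minimal local time on the two-dimensional torus at multiples of the cover time. This corresponds to $k$ of order $\ln^2n$ and to a precision of $o(n\ln^2n)$ steps, which does not resolve a single cover.

In this paper we treat simple random walk on $\mathbb Z_L^d$, with $L\ge3$ and $n=L^d$. For fixed $d\geq2$, uniformly in $L$ and $k\ge1$, we prove (Theorems 14 and 16)
$$\Delta_k=\begin{cases}\Theta\big(n+n\ln n/\sqrt k\big),&d=2,\\[2pt] \Theta\big(n\ln(2+(\ln n)/k)\big),&d\ge3.\end{cases}$$
In both cases the marginal cost is $O(1/\pi_*)$ exactly when $k=\Omega(\pi_*t_{\rm cov})$. In two dimensions, summing gives
$$t_{\rm cov}^{(k)}-t_{\rm cov}=\Theta\Big(k/\pi_*+\sqrt{k\,t_{\rm cov}/\pi_*}\Big)\qquad(k\ge2).$$
This limits how far the estimate of Chan et al. can be sharpened, even for 4-regular transitive graphs.

The two-dimensional proof has two parts. First we introduce a quantity $\Psi_k$ such that an upper bound on $\Psi_k$ bounds $\Delta_k$ from both sides. Then we prove $\Psi_k=O(\sqrt k)$ for $k\le\frac14\ln^2L$, by studying the walk conditioned to finish at a given site. We decompose the walk across annuli and condition on endpoints, as in Dembo et al. (2004). We need no isomorphism theorem, and only the order of magnitude of the cover time.

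## 2. Preliminaries

The letters $c,C$ denote positive constants that may change from line to line and depend at most on $d$. We write $\asymp$ for equality up to such constants.

### 2.1. Excursions and Cover Times

Fix the starting state $x_0$. Let $N_v(t)$ count the visits to $v$ at times $0,\dots,t$. Chan et al. count from time 1, which on a torus adds one to every $t_{\rm cov}^{(k)}$ and leaves $\Delta_k$ unchanged.

Let $T_v^j$ be the time of the $j$th visit to $v$, so that $\tau_k=\max_vT_v^k$. The $i$th *excursion* from $v$ runs from $T_v^i$ to $T_v^{i+1}$, and we denote its length by $\ell_v^i$. These excursions are i.i.d. and independent of the path before $T_v^1$.

Let $t_{\rm hit}$ be the largest mean hitting time, return times included, so that $t_{\rm hit}\ge n$. Let $\pi^*=\max_v\pi_v$.

**Definition 1 (Deficient states)** *Let $V=X_{\tau_k}$, and let $S$ be the set of states visited exactly $k$ times by time $\tau_k$. For $m\in\{k,k+1\}$, let $A_v^m$ be the event that every state other than $v$ is visited at least $k$ times before $T_v^m$. Put*
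$$Q_v^m\triangleq\sum_{i<m}\min\{\ell_v^i/n,1\},\qquad \Psi_k\triangleq\sum_v\mathbb E\big[1+Q_v^{k+1};A_v^{k+1}\big].$$

Note that $A_v^k=\{V=v\}$, that $A_v^{k+1}=\{v\in S\}$, and that $V\in S$.

**Theorem 2 (Known bounds)**

1. *(Aldous and Fill (2002), Chapter 2) The mean return time to $v$ is $1/\pi_v$. An excursion from $v$ visits $o\ne v$ with probability $1/(\pi_v\kappa(v,o))$, where $\kappa$ is the mean commute time.*
2. *(Matthews (1988)) Starting in a set $B$, the mean time to visit all of $B$ lies between $t_{\min}\ln|B|$ and $t_{\rm hit}(1+\ln|B|)$. Here $t_{\min}$ is the least mean hitting time between distinct states.*
3. *(Chan et al. (2021), Theorem 19) For reversible chains, $t_{\rm cov}^{(k)}=O(t_{\rm cov}+k/\pi_*)$.*
4. *(Levin and Peres (2017); Dembo et al. (2004)) On $\mathbb Z_L^2$, we have $t_{\rm hit}=O(n\ln n)$, and $\tau_1/(n\ln^2n)$ converges in probability to a positive constant.*
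5. *(Levin and Peres (2017); Belius (2013)) On $\mathbb Z_L^d$ with $d\ge3$, we have $t_{\rm hit}=O(n)$, and $\tau_1/(n\ln n)$ converges in probability to a positive constant.*

### 2.2. Planar Potential Theory

Let $D_R=\{u\in\mathbb Z^2:|u|<R\}$, and let $\partial$ denote the outer boundary. The Green function $G_U(x,u)$ is the mean number of visits to $u$ by the walk from $x$ before it leaves $U$.

**Theorem 3 (Lawler and Limic (2010), Chapters 4 and 6)**

1. *The potential kernel $a$ vanishes at $0$ and equals $1$ at the neighbors of $0$. Off $0$ it is harmonic and at least $1$, with $a(u)=\frac2\pi\ln|u|+a_0+O(|u|^{-2})$ and $G_{\mathbb Z^2\setminus\{0\}}(u,u)=2a(u)$.*
2. *For $u\in D_R$, we have $G_{D_R}(0,u)=\frac2\pi\ln R+a_0-a(u)+O(1/R)$.*
3. *Let $f$ be harmonic on $D_R$, and let $u\in D_{R/2}$. Then $|f(u)-f(0)|\le C|u|\max|f|/R$. If $f\ge0$, then $f(u)\asymp f(0)$ (Harnack's inequality).*

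We apply Harnack's inequality in annuli by chaining boundedly many discs. A *conditioned walk in $U$* is a walk run until its first positive time outside the finite set $U$, conditioned on its endpoint.

**Lemma 4 (Lower tail lemma)** *Let $u\in U$ and $g=G_U(u,u)$. The number of visits to $u$ by a conditioned walk in $U$, given that it is positive, is geometric with mean $g$. If independent conditioned walks make $\mu\ge k$ visits to $u$ in total expectation, then they make fewer than $k$ with probability at most $\exp(-(\mu-k)^2/(4g\mu))$.*

**Proof** After the first visit to $u$, the number of returns is independent of the exit point. This gives the first claim, so each count $\xi$ satisfies $\mathbb E\xi^2\le2g\,\mathbb E\xi$. Since $e^{-x}\le1-x+x^2/2$ for $x\geq0$, the probability is at most $\exp(-\lambda(\mu-k)+\lambda^2g\mu)$ for every $\lambda\ge0$. Optimize over $\lambda$. ■

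The paper continues as follows. Section 3 proves the general inequalities, Section 4 treats two dimensions, and Section 5 treats higher dimensions.

## 3. Bounding the Marginal Cost via Excursions

### 3.1. Lower Bound for General Irreducible Chains

The excursion that completes the $k$th cover may leave $V$ deficient. Moving this excursion to an earlier position produces other trajectories with $k$ covers but not $k+1$, and we count these. The argument is akin to the leave-one-out identity behind the estimator of Good (1953).

**Theorem 5 (Lower bound on the marginal cost)** *For every finite irreducible chain, every starting state and every $k\geq1$,*
$$\Delta_k\ge\frac1{2\pi^*t_{\rm hit}}\max\left\{\mathbb E\,\frac{\tau_k+1-k}{k|S|},\ \frac1{n\Psi_k}\Big(\mathbb E\sum_{o\ne V}\sqrt{N_o(\tau_k)}\Big)^2\right\}.$$

**Proof** Let $F_{o,j}=\{\tau_k\le T_o^{j+1}<\tau_{k+1}\}$. Sorting the times in $[\tau_k,\tau_{k+1})$ by the position of the chain gives
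$$\Delta_k=\sum_o\sum_{j\ge0}\mathbb P(F_{o,j}).$$

Fix $o$ and $j\ge1$. Call one of the first $j$ excursions from $o$ *critical* if it visits a state $v\ne o$ with $N_v(T_o^{j+1})=k$. Let $Y_{o,j}$ be the number of critical excursions. Both $F_{o,j}$ and $Y_{o,j}$ are invariant under permutations of these $j$ excursions. Hence
$$\mathbb P(F_{o,j})\ge j\,\mathbb E\big[1/Y_{o,j};\ F_{o,j},\ \text{the $j$th excursion is critical}\big].\tag{1}$$

Let $Y_o$ be the number of excursions from $o$ that visit $S\setminus\{o\}$ by time $\tau_k$, or $1$ if there are none. It is determined at time $\tau_k$.

Suppose that $N_o(\tau_k)=j$, that $V\ne o$, and that after $\tau_k$ the chain reaches $o$ before returning to $V$. Then $F_{o,j}$ holds and the $j$th excursion is critical. Also $Y_{o,j}\le Y_o$, because every state with $k$ visits at time $T_o^{j+1}$ belongs to $S$.

By Theorem 2(1), the chain reaches $o$ before returning to $V$ with conditional probability at least $1/(2\pi^*t_{\rm hit})$. Summing (1) therefore gives
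$$\Delta_k\ge\frac1{2\pi^*t_{\rm hit}}\,\mathbb E\sum_{o\ne V}\frac{N_o(\tau_k)}{Y_o}.\tag{2}$$
The first bound follows from $Y_o\le k|S|$.

For the second, two consecutive visits to $v$ can lie in different excursions from $o$ only if $o$ is visited between them. Thus
$$Y_o\le\sum_{v\in S}\big(1+\#\{i<k:\text{the $i$th excursion from $v$ visits }o\}\big).$$
An excursion of length $\ell$ visits at most $\min\{\ell,n\}$ states, so $\mathbb E\sum_oY_o\le n\Psi_k$. Apply the Cauchy–Schwarz inequality to (2). ■

### 3.2. Upper Bound for General Irreducible Chains

**Lemma 6 (Upper bound on the marginal cost)** *For every finite irreducible chain, $\Delta_k\le\mathbb E\tau_{k+1}/k$ and $\Delta_k\le3t_{\rm hit}\Psi_k/k$.*

**Proof** The first bound is the argument of Holmes and Peres (2026, Lemma 3.1). On $\{X_{\tau_{k+1}}=v\}$ we have $\tau_{k+1}-\tau_k\le\ell_v^k$. This event is symmetric in the first $k$ excursions from $v$, and on it their total length is at most $\tau_{k+1}$. Average over these excursions and sum over $v$.

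For the second bound, put $\xi_v=T_v^{k+1}-\tau_k$ for $v\in S$. Then $\xi_v\le\ell_v^k$ and $\tau_{k+1}-\tau_k\le\sum_{v\in S}\xi_v$. The Markov property at time $\tau_k+\lceil t_{\rm hit}\rceil$, followed by $t_{\rm hit}\ge n$, gives
$$\mathbb E[\xi_v;v\in S]\le3\,\mathbb E[\min\{\xi_v,t_{\rm hit}\};v\in S]\le3t_{\rm hit}\,\mathbb E[\min\{\ell_v^k/n,1\};A_v^{k+1}].$$
The event $A_v^{k+1}$ has the same symmetry, so the last expectation equals $\mathbb E[Q_v^{k+1};A_v^{k+1}]/k$. ■

The chain must return to $V$ by time $\tau_{k+1}$. Together with Lemma 6 and Theorem 2(3), this shows that on every torus
$$n\le\Delta_k\le C(n+t_{\rm cov}/k).\tag{3}$$

### 3.3. Deficient Sites on a Torus

Let $\Lambda_v^m$ be the total number of visits to the neighbors of $v$ before $T_v^m$.

**Lemma 7 (Detour lemma)** *On $\mathbb Z_L^d$ with $d\ge2$ and $L\geq3$,*
$$\mathbb E|S|\le1+\frac Ck\sum_{v\ne x_0}\mathbb E[\Lambda_v^k;A_v^k]\le C'\Big(1+\frac{\ln n}k\Big).$$

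**Proof** Fix $v\ne x_0$. For each pair $u,u'$ of neighbors of $v$, possibly equal, fix a path of two or four steps from $u$ to $u'$ that avoids $v$.

Take a trajectory in $A_v^{k+1}$, stopped at $T_v^{k+1}$, and an index $i\le k$. Replace its $i$th passage $u,v,u'$ by the fixed path. The result is a trajectory in $A_v^k$, stopped at $T_v^k$, whose probability is at least $(2d)^{-2}$ times the original one.

The original trajectory and $i$ can be recovered from $u'$ and the starting time of the detour. There are at most $2d\Lambda_v^k$ choices for these. Hence $k\,\mathbb P(A_v^{k+1})\le(2d)^3\,\mathbb E[\Lambda_v^k;A_v^k]$, which proves the first inequality.

For $v\neq x_0$, the variable $\Lambda_v^k$ is a sum of $k$ independent geometric variables of mean $2d$. So $\mathbb Ee^{c\Lambda_v^k}\le e^k$, and $\mathbb E\max_{v\ne x_0}\Lambda_v^k\le C(k+\ln n)$. The second inequality follows because the events $A_v^k$ are disjoint. ■

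## 4. The Marginal Cost in Two Dimensions

The main work is the following estimate on the walk near a deficient site.

**Theorem 8 (The walk near a deficient site)** *On $\mathbb Z_L^2$ with $L$ sufficiently large, let $1\le k\le\frac14\ln^2L$, $m\in\{k,k+1\}$ and $v\ne x_0$. Put $\Phi=\Lambda_v^m/k+Q_v^m/\sqrt k$. Then*
$$\mathbb E[\Phi;A_v^m]\le C\,\mathbb P(A_v^m)+C/n.$$

Until the end of Section 4.3, take $v=0$, write $A=A_0^m$, and stop the walk at $T=T_0^m$.

Fix a large absolute constant $\rho_0$. A radius $r$ is *admissible* if $r\le L/40$ and
$$\rho\triangleq\ln r\ge\max\{\sqrt k,\rho_0\}.$$
The radius $r$ is admissible throughout, so $D_{16r}$ and its boundary embed in the torus.

### 4.1. Decomposing the Trajectory

A *sojourn* begins at a visit to $D_r$ and ends when the walk next leaves $D_{8r}$. The following sojourn begins at the next visit to $D_r$. Let $K=K_r$ be the number of sojourns, the last of which is cut off at $T$, and put
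$$Z_r=1+K_r/\rho^2.$$

The $i$th sojourn starts at $x_i\neq0$ and, for $i<K$, ends at $y_i\in\partial D_{8r}$. Every $x_i$ with $i\ge2$ is an *entry point*, meaning that $r-1\le|x_i|<r$.

Let $\mathcal F_r$ be generated by the list of path segments before and between the sojourns, endpoints included. It determines $K_r$, all $x_i$ and $y_i$, and $K_R$ for $R\ge16r$.

Put $W=D_{8r}\setminus\{0\}$ and $g_x(u)=G_W(x,u)$. Let $q(u)$ be the probability that the walk from $u$ exits $W$ at $0$. For $y\in\partial D_{8r}$, let $h_y(u)$ be the probability that it exits at $y$. Both $g_x$ and $h_y$ vanish at $0$.

Write $\bar f$ for the average of $f$ over the neighbors of $0$, so that $\bar g_x=q(x)$. Let $\gamma=1/G_{D_{8r}}(0,0)$, which is the probability that an excursion from $0$ leaves $D_{8r}$. Since $q(u)=\gamma G_{D_{8r}}(0,u)$, Theorem 3 gives
$$\gamma\asymp1/\rho,\qquad q(u)\ge1-Ca(u)/\rho,\qquad\sum_uq(u)\le Cr^2/\rho.\tag{4}$$
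It also gives $q\ge c/\rho$ on $D_r$, and $q(x)\asymp1/\rho$ at entry points.

**Lemma 9 (Harmonic estimates)** *Let $x$ be an entry point, $y\in\partial D_{8r}$ and $u\in D_{2r}\setminus\{0\}$. Then $h_y(u)\asymp\bar h_y\,a(u)$ and $g_x(u)\ge c\,a(u)/\rho$. If $|u|\le\sqrt r$, then $f(u)\ge0.9\,\bar f a(u)$ for both $f=h_y$ and $f=g_x$.*

**Proof** By Harnack's inequality, the values of $h_y/a$ on $\partial D_{2r}$ are comparable to one another. The maximum principle on $D_{2r}\setminus\{0\}$ extends this to the interior. Evaluating at the neighbors of $0$ gives $h_y\asymp\bar h_ya$.

The same argument gives $g_x\asymp\bar g_xa\asymp a/\rho$ on $D_{r/2}$ and its boundary. A Harnack chain that avoids $x$ then gives $g_x\asymp1$ on $\partial D_{2r}$. Since $g_x$ is superharmonic on $W$, we get $g_x\ge ca/\rho$ on $D_{2r}$.

Finally, $f-\bar fa$ vanishes at $0$ and has average zero over the neighbors of $0$. It is therefore harmonic on all of $D_{r/2}$, and it is bounded there by $C\bar f\rho$. Theorem 3(3) bounds it by $C\bar f\rho/\sqrt r\le0.1\bar f$ when $|u|\le\sqrt r$. ■

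Cut each sojourn at its visits to $0$, obtaining $K-1+m$ *pieces* in all. Let $\mathcal G_r$ be generated by $\mathcal F_r$ and the number of visits to $0$ in each sojourn. Path probabilities factorize, so given $\mathcal G_r$ the pieces are independent conditioned walks in $W$.

Let $J$ be the number of sojourns among the first $K-1$ that visit $0$. The pieces are of four kinds.

| Piece | Number | Mean number of visits to $u\in W$ |
|---|---|---|
| pass, from $x$ to $y$ | $K-1-J$ | $g_x(u)h_y(u)/h_y(x)$ |
| inward arm, from $x$ to $0$ | $J+1$ | $q(u)g_x(u)/\bar g_x$ |
| outward arm, from $0$ to $y$ | $J$ | $q(u)h_y(u)/\bar h_y$ |
| loop, from $0$ to $0$ | $m-1-J$ | $q(u)^2/(1-\gamma)$ |

We also need the law of $J$. There are $\binom{m-1}{j}$ ways to divide $m$ visits among $j+1$ specified sojourns so that each gets at least one. Given $\mathcal F_r$, the probability that exactly the set $I\subseteq\{1,\dots,K-1\}$ of completed sojourns visits $0$ is therefore proportional to
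$$\binom{m-1}{|I|}\prod_{i\in I}w_i,\qquad w_i=\frac{q(x_i)\bar h_{y_i}}{(1-\gamma)h_{y_i}(x_i)}.$$
Lemma 9 gives $w_i\asymp\rho^{-2}$ for $i\ge2$, and $w_1\le C$. Each set of size $j+1$ arises in $j+1$ ways by adding an element to a set of size $j$. Hence, for $0\le j<\min\{m,K\}$,
$$\frac{c(m-1-j)(K-2-j)}{(j+1)^2\rho^2}\le\frac{\mathbb P(J=j+1\mid\mathcal F_r)}{\mathbb P(J=j\mid\mathcal F_r)}\le\frac{CkZ_r}{(j+1)^2}.\tag{5}$$

### 4.2. Estimates at One Scale

**Lemma 10 (Moment lemma)** *We have $\mathbb E[e^{c\sqrt k\,\Phi}\mid\mathcal F_r]\le e^{C\sqrt kZ_r}$. In particular, $\mathbb E[\Phi\mid\mathcal F_r]\le CZ_r$.*

**Proof** Let $u$ be a neighbor of $0$, and condition on $\mathcal G_r$. By Lemma 4 with $g\le2$, the number $\xi$ of visits to $u$ by one piece satisfies $\mathbb E\xi\le2$ and $\mathbb Ee^{\xi/2}\le1+C\,\mathbb E\xi$.

For a pass from an entry point, $\mathbb E\xi\le C/\rho^2$, by Lemma 9 and $g_x(u)\le4\bar g_x$. There are at most $2m$ other pieces, so the means sum to at most $CkZ_r$. Hölder's inequality over the four neighbors gives $\mathbb E[e^{\Lambda_0^m/8}\mid\mathcal G_r]\le e^{CkZ_r}$. By concavity,
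$$\mathbb E[e^{\Lambda_0^m/(8\sqrt k)}\mid\mathcal G_r]\le e^{C\sqrt kZ_r}.$$

Exactly $J$ excursions from $0$ are not loops. So $Q_0^m\le J+Q'$, where $Q'$ is the contribution of the loops. By (4), a loop has mean length at most $Cr^2/\rho\le Cn/\sqrt k$. Thus $Q'$ is a sum of at most $k$ independent $[0,1]$-valued variables with total mean at most $C\sqrt k$. It follows that $\mathbb E[e^{Q'}\mid\mathcal G_r]\le e^{C\sqrt k}$.

The ratio in (5) is at most $e^{-2}$ once $j\ge C\sqrt{kZ_r}$, so $\mathbb E[e^J\mid\mathcal F_r]\le e^{C\sqrt{kZ_r}}$. Hölder's inequality combines the three bounds. Jensen's inequality gives the second claim. ■

We next show that sufficiently many sojourns fill the inner disc. Near $0$, the loops supply almost $k$ visits, and the arms and passes make up the shortfall.

**Lemma 11 (Filling lemma)** *Let $b_0$ be a sufficiently large absolute constant. On $\{K_r\ge b_0\rho^2\}$, with probability at least $1/2$ given $\mathcal F_r$, every site of $D_{2r}\setminus\{0\}$ is visited at least $k$ times.*

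**Proof** The other constants in this proof do not depend on $b_0$. Put $\sigma=\sqrt K/\rho\ge\sqrt{b_0}$. Since $k\le\rho^2$, we have $K-2-j\ge K/2$ for all $j\le k$.

We claim that, for a small constant $c_1\le1/8$, with conditional probability at least $3/4$,
$$J+\sigma^2\ge c_1\sigma\sqrt k.\tag{6}$$
This is automatic if $\sigma\ge\sqrt k/8$. Otherwise put $j_0=\lceil c_1\sigma\sqrt k\rceil$, which is at most $2c_1\sigma\sqrt k$ for large $b_0$. For $j<j_0$ we have $m-1-j\ge k/2$, so the ratio in (5) is at least $c/c_1^2\ge5$. Hence $\mathbb P(J<j_0\mid\mathcal F_r)\le1/4$.

Now condition on $\mathcal G_r$ and assume (6). Fix $u\in D_{2r}\setminus\{0\}$, write $a=a(u)$, and let $\mu$ be the mean number of visits to $u$ by the pieces. We show that
$$s\triangleq\mu-k\ge c\big(\sigma\sqrt k\,a+\sigma^2a^2\big).\tag{7}$$
At least $K/2$ passes start at entry points. By Lemma 9, they contribute at least $c\sigma^2a^2$ to $\mu$. Choose a constant $\epsilon>0$ such that $a\le\epsilon\rho$ implies $|u|\le\sqrt r$ and $q(u)\ge0.9$.

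*Case 1: $a>\epsilon\rho$.* Then $a>\epsilon\sqrt k$, so the passes alone give (7) for large $b_0$.

*Case 2: $a\le\epsilon\rho$.* By (4), each loop contributes at least $1-Ca/\sqrt k$. Lemma 9 applies to at least $2J$ arms, since only the inward arm of the first sojourn can be an exception. Each of these contributes at least $0.81a\ge\frac12+0.3a$. Therefore
$$\mu\ge(m-1-J)-C\sqrt k\,a+J+0.6Ja+c\sigma^2a^2.$$
Using $m\ge k$, $a\ge1$ and (6), we obtain (7) for large $b_0$.

By Lemma 4 with $g\le2a$, the site $u$ gets fewer than $k$ visits with probability at most
$$\exp\Big(-\frac{s^2}{8a(k+s)}\Big)\le\exp\Big(-\frac1{16}\min\Big\{\frac{s^2}{ak},\frac sa\Big\}\Big)\le e^{-c\sigma^2a(u)}.$$
Since $a(u)\ge c\ln(2+|u|)$, these probabilities sum to at most $1/4$ for large $b_0$. ■

The remaining sites are handled by two events in $\mathcal F_r$:

- $O_r$ is the event that every site outside $D_{8r}$ is visited at least $k$ times.
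- $B_r$ is the event that every site of $D_{8r}\setminus D_{2r}$ is visited at least $k$ times between sojourns.

We have $A\subseteq O_r\subseteq O_R$ for $R\ge r$. Lemma 11 gives
$$\mathbb P(A\mid\mathcal F_r)\ge\tfrac12\quad\text{on }O_r\cap B_r\cap\{K_r\ge b_0\rho^2\}.\tag{8}$$

**Lemma 12 (Patching lemma)** *There is an absolute constant $C_1$ such that $\mathbb P(O_r)\le r^{C_1}\mathbb P(A)$. Moreover, for every $b\ge b_0$,*
$$\mathbb P\big(O_{2r}\cap B_r^c\cap\{K_r\ge b\rho^2\}\big)\le Cr^{2-cb}\,\mathbb P(O_{2r}),$$
*with constants independent of $b$.*

**Proof** Let $U=D_{16r}\setminus D_r$. A *link* is the path from the end of a completed sojourn until the next exit from $U$. Given the trajectory with the interiors of the links erased, the links are independent conditioned walks in $U$.

Let $u\in D_{8r}\setminus D_{2r}$. A link from $y$ visits $u$ on average $G_U(y,u)h(u)/h(y)$ times, where $h$ is the probability of exiting at its endpoint. Harnack's inequality gives $h(u)\asymp h(y)$.

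Also $G_U(y,u)\ge c$. For $|u-y|\le r/4$ this follows from Theorem 3(2) in the disc of radius $r/2$ about $y$, and for other $u$ it follows by a Harnack chain. Finally, $G_U(u,u)\le C\rho$.

So for large $b_0$, any $j\ge b_0\rho^2-1$ links make at least $cj\ge2k$ visits to $u$ in expectation. By Lemma 4, they leave some such $u$ with fewer than $k$ visits with probability at most
$$Cr^2e^{-cj/\rho}.\tag{9}$$
Neither $K_r$ nor $O_{2r}$ depends on the interiors of the links. This proves the second claim.

For the first claim, let $\theta$ be the time at which the unstopped walk has visited every site outside $D_{8r}$ at least $k$ times. Then $O_r=\{\theta<T\}$ and $X_\theta\notin D_{8r}$. Consider the next $j=\lceil b_0\rho^2\rceil$ sojourns after $\theta$ and the links that follow them.

Given the past, these sojourns all avoid $0$ with probability at least $(1-C/\rho)^j\ge r^{-C'}$. Given also this event, (9) shows that their links visit every site of $D_{8r}\setminus D_{2r}$ at least $k$ times with probability at least $1/2$. On $O_r$ all of this happens before $T$. Hence
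$$\mathbb P\big(O_r\cap B_r\cap\{K_r\ge b_0\rho^2\}\big)\ge\tfrac12r^{-C'}\mathbb P(O_r).$$
Now apply (8). ■

**Lemma 13 (Counting sojourns)** *We have $\mathbb Ee^{cK_r/\rho}\le e^{C\rho}$. If $R=16r$ is also admissible, then $\mathbb E[e^{cK_r}\mid\mathcal F_R]\le e^{C(K_R+k)}$.*

**Proof** Whatever the past, a sojourn of the unstopped walk visits $0$ at least $\rho$ times with probability at least $(c/\rho)(1-\gamma)^\rho\ge c'/\rho$. Time $T$ occurs within $\lceil m/\rho\rceil\le\rho+2$ such sojourns. So $K_r$ is dominated by a sum of at most $\rho+2$ independent geometric variables of mean $C\rho$. This proves the first claim.

For the second, condition on $\mathcal G_R$. Every completed sojourn at scale $r$ ends inside one of the $K_R-1+m$ independent pieces at scale $R$. A piece starts within a sojourn at scale $r$ exactly when it starts in $D_r$. Hence the number of endings in a piece is a function of that piece alone.

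From $\partial D_{8r}$, an unconditioned walk leaves $D_{8R}$ before hitting $D_r$ with probability at least $c$, by optional stopping for $a$. Conditioning on the endpoint of a piece multiplies the probability of a path between two points of $\partial D_{8r}$ by a ratio of values of a positive harmonic function on $D_{8R}\setminus\{0\}$. By Harnack's inequality, this ratio is at most $C$.

Starting from its first ending, we conclude that a piece contains more than $j$ endings with probability at most $C(1-c)^j$. Multiply the resulting exponential moments. ■

### 4.3. Proof of Theorem 8

We move inward through the scales and stop at the first one with many sojourns. By (8), conditioning on $A$ usually costs only a factor of two at that scale.

Put $r_0=\exp(\max\{\sqrt k,\rho_0\})$. The *scales* are the radii $16^jr_0\le L/80$ with $j\ge0$. For large $L$ there is at least one, and the largest satisfies $r_1>L/1280$. For each scale $r$, both $r$ and $2r$ are admissible.

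We will choose a large constant $b\ge b_0$, and then a large constant $M$. Let $E_r\in\mathcal F_r$ be the event that $r$ is the largest scale with $K_r\ge b\ln^2r$. Let $E_0\in\mathcal F_{r_0}$ be the event that no such scale exists. By Lemma 10 and $A\subseteq O_r$,
$$\mathbb E[\Phi;A\cap E_r]\le C\,\mathbb E[Z_r;O_r\cap E_r].$$
We split the last expectation into three parts.

*Part 1: $Z_r\le M$ and $B_r$ holds.* By (8), this contributes at most $2M\,\mathbb P(A\cap E_r)$.

*Part 2: $Z_r\le M$ and $B_r$ fails.* By both claims of Lemma 12, this contributes at most $CMr^{2-cb}(2r)^{C_1}\mathbb P(A)$. Choose $b$ so that this is at most $CMr^{-1}\mathbb P(A)$.

*Part 3: $Z_r>M$.* Here $K_r>(M-1)\rho^2$. Suppose first that $r<r_1$, and put $R=16r$. On $E_r$ we have $K_R\le4b\rho^2$. Condition on $\mathcal F_R$, and use $O_r\subseteq O_R$, Lemma 13 and Lemma 12. For large $M$, the contribution is at most
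$$Ce^{C(4b+1)\rho^2-c(M-1)\rho^2/2}\,R^{C_1}\mathbb P(A)\le Cr^{-1}\mathbb P(A).$$
If $r=r_1$, the first claim of Lemma 13 bounds the contribution by $Ce^{C\rho-c(M-1)\rho/2}$. For large $M$ this is at most $Cr_1^{-2}\le C'/n$.

The events $E_r$ are disjoint, and the sum of $r^{-1}$ over the scales is bounded. Hence
$$\mathbb E[\Phi;A\setminus E_0]\le C\,\mathbb P(A)+C/n.$$

On $E_0$ we have $Z_{r_0}\le1+b$. Since $\ln r_0\le C\sqrt k$, Lemmas 10 and 12 give
$$\mathbb E[e^{c\sqrt k\,\Phi};A\cap E_0]\le e^{C\sqrt k}\,\mathbb P(O_{r_0})\le e^{C'\sqrt k}\,\mathbb P(A).$$
Jensen's inequality under $\mathbb P(\cdot\mid A)$ yields
$$\exp\big(c\sqrt k\,\mathbb E[\Phi\mathbf 1_{E_0}\mid A]\big)\le1+e^{C'\sqrt k}.$$
Thus $\mathbb E[\Phi;A\cap E_0]\le C\,\mathbb P(A)$. ■

### 4.4. The Cost of Each Cover

**Theorem 14 (Marginal cost in two dimensions)** *For simple random walk on $\mathbb Z_L^2$, uniformly in $L\ge3$ and $k\ge1$,*
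$$t_{\rm cov}^{(k+1)}-t_{\rm cov}^{(k)}=\Theta\Big(n+\frac{n\ln n}{\sqrt k}\Big).$$
*Moreover, the expected number of sites visited exactly $k$ times by time $\tau_k$ is $O(1)$.*

**Proof** By Theorem 2, $t_{\rm cov}\asymp n\ln^2n$. If $k>\frac14\ln^2L$, or if $L$ is bounded, both claims follow from (3) and Lemma 7. So we may assume that Theorem 8 applies.

*Bounding $\Psi_k$.* The events $A_v^k$ are disjoint, so Lemma 7 and Theorem 8 with $m=k$ give $\mathbb E|S|\le C$. Theorem 8 with $m=k+1$ then gives
$$\sum_{v\ne x_0}\mathbb E[Q_v^{k+1};A_v^{k+1}]\le C\sqrt k\,(\mathbb E|S|+1)\le C'\sqrt k.$$

For the remaining term, let $D$ be the disc of radius $L/4$ about $x_0$. An excursion from $x_0$ leaves $D$ with probability $1/G_D(x_0,x_0)=O(1/\ln n)$. The mean time until it ends or leaves $D$ is
$$\sum_uG_D(x_0,u)/G_D(x_0,x_0)=O(n/\ln n).$$
So $\mathbb EQ_{x_0}^{k+1}\le Ck/\ln n\le C\sqrt k$. Altogether, $\Psi_k\le C\sqrt k$.

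*Upper bound.* Lemma 6 now gives $\Delta_k\le Cn\ln n/\sqrt k$.

*Lower bound.* By Theorem 2(4), there is an integer $t\asymp n\ln^2n$ with $\mathbb P(\tau_1>t)\ge3/4$. The $s$-step return probability on the torus is $O(1/(s+1)+1/n)$, so
$$\mathbb E\sum_oN_o(t)^2\le Ct\ln^2n.$$
Hence, with probability at least $1/2$, both $\tau_k>t$ and $\sum_oN_o(t)^2\le4Ct\ln^2n$.

On this event, the sites with $N_o(t)\le8C\ln^2n$ receive at least $t/2$ visits in total. Therefore $\sum_o\sqrt{N_o(\tau_k)}\ge cn\ln n$. Omitting $V$ subtracts only $\sqrt k$. Since $\pi^*=1/n$, Theorem 5 gives
$$\Delta_k\ge\frac{c(n\ln n)^2}{t_{\rm hit}\Psi_k}\ge\frac{c'n\ln n}{\sqrt k}.$$
In this range of $k$, the term $n\ln n/\sqrt k$ dominates $n$. ■

Summing over $k$, with $\pi_*=1/n$ and $t_{\rm cov}\asymp n\ln^2n$, gives the following.

**Corollary 15 (Excess over the cover time)** *On $\mathbb Z_L^2$, uniformly in $L\ge3$ and $k\ge2$,*
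$$t_{\rm cov}^{(k)}-t_{\rm cov}=\Theta\Big(k/\pi_*+\sqrt{k\,t_{\rm cov}/\pi_*}\Big).$$

## 5. The Marginal Cost in Higher Dimensions

For $d\ge3$ and small $k$, many sites are deficient. The inequalities of Section 3 then suffice.

**Theorem 16 (Marginal cost in higher dimensions)** *For fixed $d\ge3$ and simple random walk on $\mathbb Z_L^d$, uniformly in $L\ge3$ and $k\ge1$,*
$$t_{\rm cov}^{(k+1)}-t_{\rm cov}^{(k)}=\Theta\Big(n\ln\Big(2+\frac{\ln n}k\Big)\Big).$$

**Proof** Put $z=(\ln n)/k$. Since $t_{\rm cov}=O(n\ln n)$, the case of bounded $z$ follows from (3). Assume that $z$ exceeds a large constant, so that $n$ is also large.

To finish the next cover, it suffices to return to $V$ and then visit all of $S$. Lemma 7 gives $\mathbb E|S|\le Cz$. By Theorem 2(2) and Jensen's inequality,
$$\Delta_k\le t_{\rm hit}(2+\ln\mathbb E|S|)\le Cn\ln z.$$

By Theorem 2(5), the event $F=\{\tau_k+1-k\ge cn\ln n\}$ has probability at least $3/4$. The first bound of Theorem 5 gives
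$$\Delta_k\ge cn\sqrt z\;\mathbb P\big(F\cap\{|S|\le\sqrt z\}\big).$$
Comparison with the upper bound shows that this probability is at most $1/4$. Thus $|S|>\sqrt z$ with probability at least $1/2$.

Mean hitting times on a torus are symmetric, and Theorem 2(1) gives $\kappa(u,v)\ge n$ for $u\ne v$. So $t_{\min}\ge n/2$. The walk must visit all of $S$ again, and Theorem 2(2) yields $\Delta_k\ge\frac n8\ln z$. ■

## 6. Conclusion and Open Problems

We proved a lower bound on the marginal cost of a cover for all finite irreducible chains. Together with the return-time bound in (3), it has the right order for every $k$ on tori of dimension at least two. This answers the torus question of Chan et al. (2021) up to constants. We have not treated the cycle or the path.

The constants in two dimensions remain open. Does $\Delta_1/(n\ln n)$ converge? Is $\Delta_k\sim\sqrt{n\,t_{\rm cov}/k}$ when $1\ll k\ll\ln^2n$? One may also ask whether the square-root term in Corollary 15 is the worst possible, in the sense that every reversible chain satisfies
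$$t_{\rm cov}^{(k)}\le t_{\rm cov}+O\Big(t_{\rm hit}+k/\pi_*+\sqrt{k\,t_{\rm cov}/\pi_*}\Big).$$
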